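# Vanishing Loss for Decay Balancing in a Chain of Stores with a Prior on Market Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a vendor who sells limited inventories at any number of stores. The stores' Poisson arrival rates are known multiples of one unknown market size, which is learned from sales. We propose *joint decay balancing*, a policy that solves each store's known-rate problem and then discounts all opportunity costs by a common learning subsidy.

Suppose that reservation prices have smooth, non-decreasing hazard rates bounded above and below, and that stock is proportional to traffic up to a constant factor. With $X$ units in total, the policy earns the Bayes-optimal discounted revenue up to an *additive* loss of $O(\mathrm{polylog}(X)/X)$, provided the prior has enough positive and negative moments. The loss vanishes polynomially for every finite mixture of Gamma priors. An example shows that the first rate is sharp up to logarithms, while certainty equivalent pricing, greedy pricing and store-by-store decay balancing each lose an amount bounded away from zero. For many small stores with smooth demand and a prior bounded away from zero and infinity, we extend the first rate to finite horizons and multiple products.

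**Keywords:** dynamic pricing; Bayesian learning; revenue management.

## 1 Introduction

Consider a retailer who ships a new shoe to several hundred stores, a few pairs to each. She knows how the stores compare in traffic, but not how popular the shoe will be. A sale at one store informs pricing at all the others, so a markdown buys information as well as revenue. How much should she pay for that information, and at which stores?

The exact answer comes from a dynamic program whose state includes the posterior and every store's inventory. Even for one store, research has concentrated on heuristics. Aviv and Pazgal (2005) add a prior on the arrival rate to the model of Gallego and van Ryzin (1994) and study certainty equivalent pricing. Araman and Caldentey (2009) price greedily with respect to the expected value of a clairvoyant vendor, one who knows the rate.

Farias and Van Roy (2010) introduce *decay balancing*, which matches the rate at which value is generated to the rate at which the clairvoyant value decays. They prove that it earns a third of the optimal revenue for one store with at least two units, a Gamma prior and exponential reservation prices. Their experiments suggest far better performance. They also propose a version for several stores, without analysis, and leave finite horizons and multiple products open.

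We show that, when the only unknown is the market size, a suitable form of decay balancing essentially solves the Bayesian problem for a large chain. We impose one balance equation on the whole chain, in place of one per store. Under the regularity conditions of Assumption 1, we prove the following, where $X$ is the total inventory and revenue is of order $X$.

1. If the prior has enough positive and negative moments, the *total* expected loss relative to the Bayes-optimal policy is $O(\mathrm{polylog}(X)/X)$, whatever the number of stores. The same theorem gives an explicit approximation to the loss of every other policy (Theorem 1).
2. The loss vanishes polynomially for every prior with finite variance and some negative moment, including all finite Gamma mixtures (Theorem 2).
3. In a simple family of instances, our policy loses order $1/X$ up to logarithms, and each of the three earlier heuristics loses at least a constant. The clairvoyant value there exceeds the optimum by order $\log X$, so comparison with it cannot establish our results (Theorem 3).

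Theorem 4 obtains the rate of Theorem 1 over a finite horizon, for many small stores that each face a smooth multi-product problem, when the prior is bounded away from zero and infinity.

Additive guarantees are familiar when demand is known. Jasin (2014) proves logarithmic loss for re-solving, and Wang and Wang (2022) reduce this to a constant by comparing directly with the optimal policy. Ekbatani (2026) obtains vanishing loss with known demand, fixed inventory and a growing market. Work on unknown demand, such as Besbes and Zeevi (2009), usually bounds regret against a clairvoyant. We know of no earlier vanishing bound against the Bayes-optimal policy when demand is learned and inventory grows with it.

Our policy minimizes expected regret per unit of information. Bolton and Harris (2000) and Keller and Rady (2020) show that such a ratio characterizes best responses in undiscounted experimentation problems whose only state is the belief. Information-directed sampling (Russo and Van Roy 2018) minimizes a related ratio. In our problem, prices also determine when sales occur and which stores are depleted, so the ratio rule is no longer optimal. Our main task is to prove that these effects change the right prices by only about $1/X$.

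Section 2 gives the model and Section 3 the policy. Section 4 bounds its loss, and Section 5 compares it with other heuristics. Section 6 treats finite horizons and multiple products. Section 7 concludes. Lemmas not proved in the text are proved in the appendix.

## 2 Problem Formulation

There are $N\ge1$ stores. Store $i$ starts with $x_i^0\ge1$ units, and $X=\sum_i x_i^0$. The market size $\lambda>0$ is drawn from a prior with finite variance. Given $\lambda$, customers arrive at the stores in independent Poisson streams of rates $\theta_i\lambda$. A customer at store $i$ has an independent reservation price with tail distribution $\bar F_i$, and buys if it is at least the posted price.

The vendor observes only sales. A policy $\pi$ is any non-anticipating, possibly randomized, rule for prices in $[0,\infty]$. We choose the unit of time so that the discount rate is one. Let $J^\pi$ be the expected discounted revenue, and let $J^*=\sup_\pi J^\pi$.

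**Assumption 1.** *For some $\kappa\ge1$ and every $i$:*

1. *Reservation prices have a density on $[0,\infty)$. Its hazard rate $\rho_i$ is twice continuously differentiable, with $1/\kappa\le\rho_i\le\kappa$, $0\le\rho_i'\le\kappa$ and $|\rho_i''|\le\kappa$.*
2. *$x_i^0/\kappa\le\theta_i\le\kappa x_i^0$.*

Part 1 admits exponential and logit reservation prices. Part 2 admits one large store, many small stores, or any mixture. Unless stated otherwise, $C$ denotes a positive constant that depends only on $\kappa$ and may change between occurrences. We put $\ell=\log(e+X)$. Sums over stores include only those with stock.

Let $a_i(p)=\theta_i\bar F_i(p_i)$ and $a(p)=\sum_i a_i(p)$. The *exposure* by time $t$ is $b_t=\int_0^t a(p_u)\,du$. We construct all policies from one Poisson process $n(\cdot)$ of rate $\lambda$. The number of sales by time $t$ is $n_t=n(b_t)$, and each sale is assigned to store $i$ with probability $a_i(p)/a(p)$.

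Thus the exposure $S_k$ at which the $k$th sale occurs does not depend on the policy, although its time $t_k$ does. The variable $G_k=\lambda S_k$ is Gamma$(k,1)$ and independent of $\lambda$.

The state is $z=(x,n,b)$. The posterior is the prior reweighted by $\lambda^ne^{-\lambda b}$, and its mean is $\mu=\mu(n,b)$. Sales have intensity $\mu a(p)$ given the observed history. We write
$$\langle f\rangle=E_z[\lambda f]/\mu$$
for the posterior expectation conditional on an immediate sale. In particular, $\langle f(\lambda)\rangle=E[f(\lambda)\mid S_k]$ just before the $k$th sale.

## 3 Joint Decay Balancing

### 3.1 The Case of a Known Market Size

When $\lambda$ is known the stores decouple. We consider one and drop its index. For a real cost $c$, let
$$\Phi(c)=\max_{p\ge0}\ \theta\bar F(p)(p-c),\qquad q(c)=-\Phi'(c)=\theta\bar F(P(c)),$$
where $P(c)$ is the maximizer. It is zero if $c\le-1/\rho(0)$, and otherwise solves $P-1/\rho(P)=c$. In the latter case $P'=1/(1+\rho'/\rho^2)\in(0,1]$, $|P''|\le C$, and $q'=-\rho P'q$.

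Consequently $0<q\le\theta$, $q$ is non-increasing, and $\log q$ is $\kappa$-Lipschitz. On $c\ge0$,
$$q/\Phi=\rho(P)\in[1/\kappa,\kappa],\qquad |\Phi''|+|\Phi'''|\le C\Phi. \tag{1}$$
Since $\rho(P(c))$ is non-decreasing, $\Phi$ is log-concave there. So both $\Phi$ and $1/\Phi$ are convex on $c\ge0$. Also $\theta e^{-\kappa}\le\Phi(0)\le\kappa\theta$.

The optimal value with $m$ units satisfies $J_\lambda(0)=0$ and
$$J_\lambda(m)=\lambda\Phi(c_\lambda(m)),\qquad c_\lambda(m)=J_\lambda(m)-J_\lambda(m-1). \tag{2}$$
A dot will denote differentiation with respect to $\log\lambda$.

**Lemma 1.** *Let $m\ge1$, $J=J_\lambda(m)$ and $c=c_\lambda(m)$.*

*(a) $0<c\le C\log(e+\lambda\theta)$ and $J\ge\min(\lambda\theta,m)/C$.*

*(b) $0\le\dot J\le J$ and $0\le\dot c\le\kappa$.*

*(c) For $m\ge2$, the difference $\gamma=c_\lambda(m-1)-c_\lambda(m)$ satisfies $0\le\gamma\le2\kappa/m$ and $\gamma+|\dot\gamma|\le C(1+c)/J$.*

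### 3.2 The Case of an Unknown Market Size

Let $J_\lambda(x)=\sum_iJ_{i,\lambda}(x_i)$. The clairvoyant value is $\tilde J(z)=E_z[J_\lambda(x)]$. Put $\bar c_i=\langle c_{i,\lambda}(x_i)\rangle$.

**Definition.** In a state with $x\ne0$, *joint decay balancing* finds the subsidy $s$ that solves
$$\mu\sum_i\Phi_i(\bar c_i-s)=\tilde J(z). \tag{3}$$
It posts the price $P_i(d_i)$ at store $i$, where $d_i=\bar c_i-s$.

We denote its revenue by $J^{\rm db}$. Computing its prices requires only the single-store recursions (2), integrals over $\lambda$, and one scalar root.

By (2), equation (3) can be written $\sum_ih_i(x_i,s)=0$, where
$$h_i(m,u)=\langle\Phi_i(c_{i,\lambda}(m))\rangle-\Phi_i(\langle c_{i,\lambda}(m)\rangle-u),\qquad h_i(0,u)=0.$$
Jensen's inequality gives $h_i(m,0)\ge0$, so (3) has a unique root, and $s\ge0$.

The earlier heuristics also post prices $P_i(\cdot)$, but with different costs. Certainty equivalent pricing uses $c_{i,\mu}(x_i)$, and greedy pricing uses $\bar c_i$. The store-by-store rule of Farias and Van Roy uses $\bar c_i-s_i$, where $h_i(x_i,s_i)=0$. For one store, our policy is exactly theirs.

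**Lemma 2.** *We have $s\le\bar s:=\kappa\log(\langle\lambda\rangle\langle1/\lambda\rangle)$. For $k\ge2$, the value $\bar s_k$ of $\bar s$ just before the $k$th sale satisfies*
$$\bar s_k\le\kappa\,E\left[\frac{(G_k-k)^2}{kG_k}\,\Big|\,S_k\right],\qquad E\bar s_k\le\frac{\kappa}{k-1}.$$

We measure how far a price vector $p$ is from joint decay balancing by the profit it forgoes at the costs $d_i$:
$$L(z,p)=\sum_i\big[\Phi_i(d_i)-a_i(p)(p_i-d_i)\big]\ge0,\qquad \Lambda(\pi)=E^\pi\int_0^\infty e^{-t}\mu L\,dt.$$

**Lemma 3.** *For every policy $\pi$,*
$$\tilde J-J^\pi=E^\pi\int_0^\infty e^{-t}\mu\,\big(L+s\,a(p)\big)\,dt=\Lambda(\pi)+E^\pi\sum_ke^{-t_k}s(z_{t_k-}).$$

So $s$ is the least possible regret per sale in the current state, and our policy attains it. Its regret $R=\tilde J-J^{\rm db}$ is the expected discounted sum of the subsidies it pays.

## 4 Bounds on Performance Loss

By Lemma 3, a policy can beat joint decay balancing only by changing the later subsidies or their timing. It cannot change the posterior at the $k$th sale, since $S_k$ is fixed. It can only change when and where sales occur.

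We will show that moving one unit of inventory, or waiting for the typical time between two sales, changes $R$ by about $1/X$. Profit is flat to first order near its maximum, so exploiting this gains about $1/X^2$ per sale. Summing over $X$ sales gives the result.

### 4.1 Posterior Concentration

Let $g(u)=\sqrt{1+u}\,\log(e+u)$. In a state with exposure $b$, define
$$Z=\lambda+\frac1\lambda+\sup_{b'\ge b}\frac{|n(b')-\lambda b'|}{g(\lambda b')},\qquad M_r(n,b)=E_z[Z^r],\qquad v=\frac1{1+n+b}.$$

Call a state *relevant* if $x\le x^0$ and $X-\sum_ix_i\in\{n-1,n\}$. Every reachable state is relevant, and a trajectory started in a relevant state stays relevant. We write $f\lesssim f'$ if
$$|f|\le C\ell^rM_r\,f'$$
at all relevant states under consideration, for some $C$ and $r$ that depend only on $\kappa$.

**Lemma 4.** *Fix $r,r'\ge1$; constants may depend on $r$.*

*(a) $M_r(0,0)\le CE[\lambda^r+\lambda^{-r}]$ and $M_rM_{r'}\le M_{r+r'}$. Under any policy, $M_r(z_t)$ is a supermartingale and $E_z\sup_tM_r(z_t)\le2M_{2r}(z)$.*

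*(b) Each of $\mu$, $1/\mu$, $\langle Z^r\rangle$ and $M_r(n+1,b)$ is $\lesssim1$.*

*(c) Let $(\lambda',Z')$ be an independent copy of $(\lambda,Z)$ under $\langle\cdot\rangle$. Whenever $\min(n,b)\le CX$,*
$$\big\langle(ZZ')^r\log^2(\lambda/\lambda')\big\rangle\lesssim v.$$

Thus bounds written with $\lesssim$ may be multiplied, evaluated after one more sale, and averaged along trajectories. We do so without further comment.

### 4.2 The Effect of One Unit of Inventory

Under joint decay balancing, write $\bar a_j=q_j(d_j)$, $Q=\sum_j\bar a_j$ and $\sigma_j=\bar a_j/Q$. The next sale occurs at store $j$ with probability $\sigma_j$. Let $Y(x)=J_1(x)$ be the known-rate value at $\lambda=1$.

**Lemma 5.** *(a) For $x\ne0$, we have $s\lesssim v$ and $Y\lesssim Q\lesssim Y$. If only one unit remains, $Q\lesssim1$.*

*(b) Let primes refer to a relevant state $(x-e_i,n,b)$ with $x-e_i\neq0$. Then $Q-Q'\lesssim1$ and $Q|s-s'|\lesssim v$. There is a probability vector $\hat\sigma$ on the stores stocked in $x-e_i$ such that*
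$$\hat\sigma_j\ge\sigma_j\quad(j\ne i),\qquad Q\|\hat\sigma-\sigma'\|_1\lesssim v.$$

Apart from a small error, then, removing a unit from one store only diverts sales to the others. This lets us compare two systems in such a way that they continue to differ by a single unit.

At relevant states with $X-\sum_ix_i=n-1$, put
$$D(x,n,b)=\max_i|R(x,n,b)-R(x-e_i,n,b)|,\qquad D(0,n,b)=0.$$

**Lemma 6.** *We have $R\lesssim1$, $R/(\mu Q)\lesssim1/X$ and $D\lesssim1/X$.*

**Proof.** Expectations here are under joint decay balancing, and integrals end when stock runs out. We first show that $f\lesssim v$ implies
$$E_z\int\mu Qf\,dt\lesssim1,\qquad E_z\int e^{-t}f\,dt\lesssim1/X. \tag{4}$$
The first expectation equals $E_z\sum_kf(z_{t_k-})$, and $\sum_{n\le X}1/(1+n)\le C\ell$.

For the second, note that $v\le2\kappa/X$ if $n\ge X/(2\kappa)$. Otherwise Lemma 1(a) gives
$$Y\ge\sum_i\min(\theta_i,x_i)/C\ge(X/\kappa-n)/C\ge X/C,$$
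so $X\lesssim\mu Q$. In both cases $v\lesssim(1+\mu Qv)/X$, and (4) follows.

By Lemma 3, $R=E_z\int e^{-t}\mu Qs\,dt$. The first part of (4) gives $R\lesssim1$. Since $\mu Qs\lesssim Y(x_t)v\le Y(x)v$, the second gives $R\lesssim Y(x)/X\lesssim\mu Q/X$.

It remains to bound $D$. A superscript $+$ denotes evaluation at $(n+1,b)$. Conditioning on the exposure at the next sale gives
$$R(x,n,b)=\int_b^\infty e^{-\int_b^{b'}(\mu+1/Q)}\,\mu\Big(s+\sum_j\sigma_jR^+(x-e_j)\Big)db'. \tag{5}$$
By induction on inventory, $R$ is continuously differentiable in $b$, and
$$\frac{\partial_bR}{\mu}+s+\sum_j\sigma_jR^+(x-e_j)-R=\frac{R}{\mu Q}. \tag{6}$$

Let $x'=x-e_i\ne0$ and $\Delta=R-R'$. Subtracting the two instances of (6) gives $\partial_b\Delta=(\mu+1/Q)\Delta-\mu\psi$, where
$$\psi=s-s'+\frac{R'}{\mu Q'}\cdot\frac{Q-Q'}{Q}+\sum_j\sigma_jR^+(x-e_j)-\sum_j\sigma'_jR^+(x'-e_j).$$
Replacing $\sigma'$ by $\hat\sigma$ changes $Q\psi$ by $\lesssim v$. After this replacement, the difference of the two sums equals
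$$\sum_{j\ne i}\sigma_j\big[R^+(x-e_j)-R^+(x'-e_j)\big]+\hat\sigma_i\big[R^+(x')-R^+(x'-e_i)\big]+\sum_{j\ne i}(\hat\sigma_j-\sigma_j)\big[R^+(x')-R^+(x'-e_j)\big].$$
The weights in the last two terms are nonnegative and total $\sigma_i$. Lemma 5 and the bound on $R'/(\mu Q')$ therefore give
$$|\psi|\le f+\sum_j\sigma_jD^+(x-e_j),\qquad Qf\lesssim v+1/X, \tag{7}$$
with $f$ independent of $i$. If $x'=0$, the same holds with $\psi=s$, because then $Q\lesssim1$.

Now $|\Delta|\le\tilde J\le CX\mu$, the mean $\mu$ is non-increasing in $b$, and $Q\le\kappa X$. So integrating the equation for $\Delta$ leaves no term at infinity, and $\Delta$ is given by (5) with $\psi$ in place of the expression in parentheses. Maximizing over $i$, with $t_1$ the time of the next sale,
$$D(z)\le E_z\big[e^{-t_1}\big(f(z_{t_1-})+D(z_{t_1})\big)\big].$$
Iterating and using (4) and (7), we get $D\le E_z\int e^{-t}\mu Qf\,dt\lesssim1/X$. ∎

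### 4.3 A Vanishing Bound on Performance Loss

**Theorem 1.** *Under Assumption 1 there are $r_0$ and $C$, depending only on $\kappa$, with the following property. If $K=E[\lambda^{r_0}+\lambda^{-r_0}]$ is finite and $\delta=CK\ell^{r_0}/X$, then*
$$0\le J^*-J^{\rm db}\le\delta.$$
*Moreover, every policy $\pi$ satisfies*
$$\Big|\sqrt{J^*-J^\pi}-\sqrt{\Lambda(\pi)}\Big|\le\sqrt\delta.$$

**Proof.** At a reachable state with $x\ne0$, define
$$\varepsilon_i=R-R^+(x-e_i)-\partial_bR/\mu-s.$$
Equation (6) says that $\sum_i\sigma_i\varepsilon_i=-R/(\mu Q)$. Also $|\varepsilon_i-\varepsilon_j|\le2D^+(x)$. By Lemma 6, $\varepsilon_i\lesssim1/X$ for every $i$.

Apply Dynkin's formula to $e^{-t}R(z_t)$ under $\pi$. Lemmas 4–6 supply the required integrability, and we obtain
$$R(z_0)=E^\pi\int e^{-t}\Big[R+\mu\sum_ia_i(p)(\varepsilon_i+s)\Big]dt.$$
Substitute $R=-\mu\sum_i\bar a_i\varepsilon_i$ in the integrand and subtract the result from Lemma 3. The subsidies cancel:
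$$J^{\rm db}-J^\pi=\Lambda(\pi)-B(\pi),\qquad B(\pi)=E^\pi\int e^{-t}\mu\sum_i(a_i(p)-\bar a_i)\varepsilon_i\,dt. \tag{8}$$

Let $L_i$ be the $i$th term of $L$. Since $q_i$ is $\kappa\theta_i$-Lipschitz, every real $u$ satisfies
$$a_i(p)(p_i-d_i+u)\le\Phi_i(d_i-u)\le\Phi_i(d_i)+\bar a_iu+\kappa\theta_iu^2/2.$$
Optimizing over $u$ gives
$$(a_i(p)-\bar a_i)^2\le2\kappa\theta_iL_i. \tag{9}$$
By Cauchy–Schwarz and $\sum_i\theta_i\le\kappa X$,
$$B(\pi)^2\le\Lambda(\pi)\cdot2\kappa\,E^\pi\int e^{-t}\mu\sum_i\theta_i\varepsilon_i^2\,dt\le\Lambda(\pi)\,\frac{C\ell^{r_0}M_{r_0}(z_0)}{X}.$$
Here $r_0$ is an integer at least as large as every exponent used so far. Lemma 4(a) now gives $|B|\le\sqrt{\Lambda\delta}$.

By (8), $J^*-J^{\rm db}\le\sup_{\Lambda\ge0}(\sqrt{\Lambda\delta}-\Lambda)=\delta/4$. Using (8) again,
$$\Lambda-\sqrt{\Lambda\delta}\le J^*-J^\pi\le\big(\sqrt\Lambda+\sqrt\delta/2\big)^2.$$
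These inequalities imply the second assertion. ∎

For a fixed prior with $K<\infty$, a sequence of policies therefore has vanishing loss if and only if $\Lambda(\pi)\to0$. The quantity $\Lambda(\pi)$ can be simulated without solving the Bayesian dynamic program.

The proof also applies from any reachable state $z$, and gives
$$J^*(z)-J^{\rm db}(z)\le C\ell^{r_0}M_{r_0}(z)/X. \tag{10}$$

### 4.4 Gamma Mixtures and Other Diffuse Priors

A Gamma prior with a small shape parameter has few negative moments. Its posterior acquires them after a bounded number of sales, and this is enough.

**Theorem 2.** *Let Assumption 1 hold. Suppose that the prior has finite variance and that $E\lambda^{-\epsilon}<\infty$ for some $\epsilon>0$. Then $J^*-J^{\rm db}\le CX^{-\eta}$, where $C$ and $\eta>0$ depend only on $\kappa$ and the prior.*

**Proof.** Constants may now depend on the prior. Call a quantity *negligible* if it is $O(X^{-\eta})$ for some $\eta>0$. Fix $k=r_0+1$, and take $X$ large.

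*Step 1: the sum $\Xi=\sum_{j\le X}\bar s_j$ satisfies $\|\Xi\|_2\le C\ell$.* For $j\ge3$, Lemma 2 and the Gamma moments give $\|\bar s_j\|_2\le C/j$. Next, $\bar s_2\le2\kappa\log E[G_2+1/G_2\mid S_2]$, which is square integrable.

For $j=1$, let $\varphi(b)=E[\lambda e^{-\lambda b}]$ be the density of $S_1$. Then $\langle1/\lambda\rangle=1/\mu(0,S_1)\le1/\varphi(S_1)$. Both $\langle\lambda\rangle$ and $(1+S_1)^{-2}/\varphi(S_1)$ are integrable, and $\log(1+S_1)$ is square integrable. Hence so is $\bar s_1$.

*Step 2: a good policy makes its first $k$ sales quickly.* It suffices to consider $\pi$ with $J^\pi\ge J^{\rm db}$. Then $\tilde J-J^\pi\le E\Xi\le C\ell$. Put $w=e^{-t_k}$, with $w=0$ if the $k$th sale never occurs.

For any $u\ge0$, the first $k$ sales earn at most $ku+E[\lambda]\sum_i\Phi_i(u)$ in expectation. At $u=\kappa\ell$ this is at most $C\ell$, by (1). Later sales earn at most $E[wJ_\lambda(x^0)]$. Hence $E[(1-w)J_\lambda(x^0)]\le C\ell$. Lemma 1(a) gives $J_\lambda(x^0)\ge X\min(1,\lambda)/C$, so
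$$E[1-w]\le\Pr(\lambda<X^{-1/2})+C\ell X^{-1/2},$$
which is negligible.

*Step 3: the first $k$ subsidies barely depend on the policy.* Take two inventories within $k$ units of $x^0$, with the same $(n,b)$ and with subsidies $s\le s'$. We claim that
$$s'-s\le C(1+\bar s)^2(1+\langle\lambda\rangle)/X. \tag{11}$$
At the inventory levels $m$ involved, $\theta_i\le\kappa(m+k)$. For $0\le u\le\bar s$ and $m\ge2$, Lemma 1(c) gives $|h_i(m,u)-h_i(m-1,u)|\le2\theta_i\langle\gamma\rangle\le C$. For $m=1$, we have $|h_i(1,u)|\le C(1+\bar s)$. So the two functions $\sum_ih_i$ differ by at most $C(1+\bar s)$.

The function that vanishes at $s$ decreases on $[s,s']$ at rate at least $Q$. Since $P_i(d_i)-d_i\le\kappa+\bar s$, equation (3), Lemma 1(a) and Jensen's inequality give
$$(\kappa+\bar s)Q\ge\langle J_\lambda(x)/\lambda\rangle\ge\frac{X}{C(1+\langle\lambda\rangle)}.$$
This proves (11).

*Step 4: comparison.* Let $\mathcal E$ be the event that $M_{r_0}(k,S_k)\le\sqrt X$ and that $\bar s_j$ and $\mu(j,S_j)$ are at most $X^{1/8}$ for all $j\le k$. Let $U$ be the supremum in the definition of $Z$ at $b=0$. Then
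$$M_{r_0}(k,S_k)\le(1+S_k+1/S_k)^{r_0}\,E\big[(G_k+1/G_k+U)^{r_0}\mid S_k\big].$$
The last factor is integrable because $k>r_0$. Also $S_k=G_k/\lambda$ has a finite moment of some positive order and of some negative order. Markov's inequality shows that $\Pr(\mathcal E^c)$ is negligible.

Under joint decay balancing, let $T$ be the sum of the first $k$ subsidies plus the value of $R$ just after the $k$th sale. Then $R(z_0)\le ET$. Moreover $0\le T\le E[\Xi\mid S_1,\dots,S_k]$, so $\|T\|_2\le C\ell$.

Define $T^\pi\ge0$ in the same way along $\pi$, with $\tilde J-J^*$ in place of $R$. Lemma 3 gives $\tilde J-J^\pi\ge E[wT^\pi]$.

After $k$ sales, the inventories under the two policies are linked by at most $k$ moves, each adding one unit and removing another. On $\mathcal E\cap\{w>0\}$, Lemma 6, (10) and (11) therefore give $T^\pi\ge T-C\ell^{r_0}X^{-1/2}$. By Cauchy–Schwarz,
$$J^\pi-J^{\rm db}\le C\ell^{r_0}X^{-1/2}+\|T\|_2\big(E[1-w]+\Pr(\mathcal E^c)\big)^{1/2}.$$
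This is negligible, uniformly in $\pi$. ∎

## 5 Comparison with Other Heuristics

Let $N$ be even. Give every store one unit and exponential reservation prices of mean one. Half the stores have $\theta_i=1$ and half have $\theta_i=\theta_0$. The prior has density $30(\lambda-1)^2(2-\lambda)^2$ on $[1,2]$.

**Theorem 3.** *For a sufficiently small fixed $\theta_0>0$, there is a $C$ such that, for all large even $N$:*

*(a) $\tilde J-J^*\ge(\log N)/C$;*

*(b) certainty equivalent pricing, greedy pricing and store-by-store decay balancing each have $J^*-J^\pi\ge1/C$;*

*(c) $J^*-J^{\rm db}\ge1/(CN)$.*

**Proof.** Here $\Phi_i(c)=\theta_ie^{-1-c}$ and $P_i(c)=1+c$ for $c\ge-1$. Also $c_{i,\lambda}(1)=W(\theta_i\lambda/e)$, where $W$ is the Lambert function. The proof of Lemma 2, with hazard rate one, gives $s\le\log2<1$.

(a) Let $V_k=\mathrm{Var}(\lambda\mid S_k)$. On the ranges involved, $\Phi_i''$ and $\partial_\lambda c_{i,\lambda}$ are bounded below. So $h_i(1,0)\ge V_k/C$ just before the $k$th sale, and hence $s\ge V_k/C$.

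The van Trees inequality (Gill and Levit 1995) bounds $EV_k$ below by the reciprocal of the sum of the expected Fisher information of the data and the Fisher information of the prior. These are $E[k/\lambda^2]\le k$ and $40$, so $EV_k\ge1/(k+40)$.

During the first $N/2$ sales, $Q\ge N/C$. Also $S_{N/2}\le N$ except with exponentially small probability. So those sales occur by time $C$, with the same exception. Hence $R\ge(\log N)/C$, and Theorem 1 gives (a).

(b) Before the first sale, all four policies post prices that are continuous in $b$ and independent of $N$. Each heuristic differs from ours at $b=0$:

- Greedy pricing has no subsidy, whereas $s>0$.
- The certainty equivalent costs give $\mu\sum_i\Phi_i(c_{i,\mu})=J_\mu(x^0)>\tilde J$, since $W$ is strictly concave. This violates (3).
- The store-by-store subsidy is $\log\langle e^{-c_{i,\lambda}}\rangle+\bar c_i$. It is positive for $\theta_i=1$ and tends to zero with $\theta_i$. For small $\theta_0$, the two types of store receive different subsidies.

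For each heuristic, then, $l(b)=L/a(p)$ is continuous, independent of $N$, and positive at zero. Thus $\Lambda(\pi)\ge E[e^{-t_1}l(S_1)]\to E[l(S_1)]>0$. Now apply Theorem 1.

(c) Let $\pi$ raise all joint decay balancing prices by $u>0$. Then $a_i(p)=e^{-u}\bar a_i$ and $L=Q(1-e^{-u}(1+u))\le Qu^2/2$. By (8),
$$J^\pi-J^{\rm db}\ge(1-e^{-u})\,E^\pi\int e^{-t}R(z_t)\,dt-CNu^2.$$
For $t\le1/16$, we have $b_t\le N/16$, so $n_t\le N/4$ except with exponentially small probability. Applying the argument of (a) to the sales with $N/4<k\le N/2$ gives $E^\pi R(z_t)\ge1/C$. Take $u$ to be a small multiple of $1/N$. ∎

## 6 Finite Horizons and Multiple Products

We now let the season be $[0,1]$, without discounting. Each of $N$ stores faces a network problem of the kind studied by Gallego and van Ryzin (1997): selling a product consumes a bundle of that store's resources. The state $x_i$ records those resources. A store is *active* if it can still sell some product.

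An available product $j$ sells at rate $\lambda a_j(p)$, which may depend on its store's state and on all its store's prices. For a cost vector $c$, let
$$\Phi_i(x_i,c)=\max_p\sum_ja_j(p)(p_j-c_j),$$
where the sum is over the products available at store $i$.

**Assumption 2.** *For some $\kappa\ge1$:*

1. *The prior is supported on $[1/\kappa,\kappa]$.*
2. *Each store is initially active, has at most $\kappa$ products, can make at most $\kappa$ sales, and has $\sum_ja_j(p)\le\kappa$.*
3. *At an active store the maximum is attained by a measurable selection, and $\Phi_i$ is three times continuously differentiable in $c$. Its value at zero and its derivatives of orders one to three are bounded by $\kappa$, and $-\sum_j\partial_j\Phi_i\ge e^{-\kappa(1+\|c\|)}$.*

Part 3 holds for multinomial logit choice with real prices and one price sensitivity $\beta$ per store. There, $\Phi=(\theta/\beta)\,W(\sum_je^{u_j-\beta c_j-1})$, where $u_j$ is the utility of product $j$.

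The known-rate values vanish at $t=1$ and solve $-\partial_tJ_{i,\lambda}=\lambda\Phi_i(x_i,c_{i,\lambda})$. Here $c_{i,\lambda}$ lists the losses in value from selling each product. Value now decays through the approach of the deadline, so the balance equation becomes
$$\mu\sum_i\Phi_i\big(x_i,\langle c_{i,\lambda}\rangle-s\mathbf 1\big)=-\partial_t\tilde J.$$
Each store posts the maximizing prices for these subsidized costs. We define $L$, $\Lambda$, $R$, $Q$ and $\sigma$ as before, with sums over products and no discounting. We take $X=N$ in the definition of $\ell$.

A state $(t,x,n,b)$ is now *relevant* if $b\le\kappa Nt$, each store is in a state it can reach, and at most $3n$ stores are not in their initial states. Two relevant states are *neighbors* if they differ only in the state of one store. Let $D$ be the largest absolute change in $R$ on passing to a neighbor. Let $A$ be the number of active stores, and put
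$$H=1+b+\min(n,N)+N(1-t).$$

**Lemma 7.** *Under Assumption 2, $A/C\le Q\le CA$, $D\lesssim1/H$ and $\partial_tR\lesssim A/H$.*

**Theorem 4.** *Under Assumption 2 there are $C$ and $r_0$, depending only on $\kappa$, such that with $\delta=C\ell^{r_0}/N$ every policy with finite expected revenue satisfies*
$$\tfrac12\Lambda(\pi)-\delta\le J^*-J^\pi\le\tfrac32\Lambda(\pi)+\delta.$$
*In particular, $J^*-J^{\rm db}\le\delta$.*

**Proof.** Lemma 3 holds with the same proof, with $-\partial_tJ_\lambda$ in place of the decay term $J_\lambda$. Let $x^j$ be the state after a sale of $j$. Equation (6) becomes
$$\frac{\partial_tR}{\mu Q}+\frac{\partial_bR}{\mu}+s+\sum_j\sigma_jR^+(x^j)-R=0,\qquad R|_{t=1}=0. \tag{12}$$
Put $\varepsilon_j=R-R^+(x^j)-\partial_bR/\mu-s$. Then $\sum_j\sigma_j\varepsilon_j=\partial_tR/(\mu Q)$ and $|\varepsilon_j-\varepsilon_{j'}|\le2D^+(x)$. Lemma 7 gives $\varepsilon_j\lesssim1/H$.

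Dynkin's formula again yields (8). The Hessians of the $\Phi_i$ are bounded, so the argument for (9) gives $\sum_j(a_j(p)-\bar a_j)^2\le CL$. Hence, for some $r$,
$$B^2\le\Lambda\cdot C\ell^r\,E^\pi\Big[\sup_tM_r(z_t)\int_0^1\frac{N}{H^2}\,dt\Big].$$

The integral is always at most one, since $H\ge1+N(1-t)$. Fix a small constant $c_0>0$. If $n_{1/2}>N/6$ or $b_{1/2}\ge c_0N$, the integral is at most $C/N$.

Otherwise at least half the stores are active throughout $[0,1/2]$. For $c_0$ small enough, $\int_0^{1/2}(Q-a(p))\,dt\ge N/C$ on this event. Since $(Q-a(p))^2\le CNL$, it follows that $\int\mu L\,dt\ge N/C$. The event therefore has probability at most $C\Lambda/N$.

Lemma 4(a) and Cauchy–Schwarz now give
$$B^2\le C\ell^r\Lambda\big(1/N+\sqrt{\Lambda/N}\big).$$
By Young's inequality, $|B|\le\Lambda/2+\delta/2$ with $r_0=2r$. Equation (8) gives $J^*-J^{\rm db}\le\delta/2$, and then both stated inequalities. ∎

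## 7 Discussion and Conclusions

Under our assumptions, a large chain can account for the information that its stores provide to one another with a single number. Each store should value a unit at its expected known-rate opportunity cost, conditional on a sale, less a subsidy common to all stores. The decay balance equation identifies that subsidy.

The results have limits. We have not made the constants or the powers of the logarithm explicit, so the bounds say little about small instances. They also rely on smooth demand, and do not cover a finite menu of prices.

Most importantly, we use the fact that every store runs the same experiment at a different speed. This fails if price sensitivity is unknown. It also fails in the general model of Farias and Van Roy (2010), where stores see different mixes of several unknown segments. Whether a simple policy has vanishing loss in those settings remains open.

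# Appendix

## A Proofs for Section 3

**Proof of Lemma 1.** (a) The cost $c(m)$ is the unique root of $J(m-1)+c=\lambda\Phi(c)$. By induction, $J(m)<\lambda\Phi(0)$, and $c(m)$ is positive and decreasing in $m$. In particular, $c\le J/m$.

By (1), $c(1)\le\kappa\lambda\theta e^{-c(1)/\kappa}$, which gives the upper bound. Similarly $J\ge\lambda\Phi(0)e^{-\kappa J/m}$, so either $J>m$ or $J\ge\lambda\theta e^{-2\kappa}$.

(b) Let $\nu(m)=\lambda q(c(m))\ge J(m)/\kappa$. Implicit differentiation of (2) gives
$$\nu(m)\dot c(m)=J(m)-\dot J(m),\qquad \dot J(m)=\frac{J(m)+\nu(m)\dot J(m-1)}{1+\nu(m)}.$$
The second identity gives $0\le\dot J\le J$ by induction. The first then gives $0\le\dot c\le\kappa$.

(c) By (1) and $J(m-1)\ge J/2$,
$$\gamma\le\kappa\log\frac{J(m)}{J(m-1)}\le\frac{2\kappa c}{J}\le\frac{2\kappa}{m}.$$
Subtracting the first identity in (b) at $m$ and $m-1$ gives
$$\nu(m)\dot\gamma=\big(\nu(m)-\nu(m-1)\big)\dot c(m-1)-(c-\dot c).$$
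Since $0\le\nu(m)-\nu(m-1)\le\kappa\gamma\nu(m)$, we get $|\dot\gamma|\le\kappa^2\gamma+\kappa(c+\kappa)/J$. ∎

**Proof of Lemma 2.** Monotonicity gives $s\le\max_is_i$. Fix $i$, and let $y=\Phi_i(c_{i,\lambda})=J_{i,\lambda}/\lambda$. Since $\Phi_i(\bar c_i-s_i)=\langle y\rangle\le\Phi_i(0)$, we have $\bar c_i-s_i\ge0$. By (1) and the convexity of $1/\Phi_i$,
$$s_i\le\kappa\log\big(\langle y\rangle/\Phi_i(\bar c_i)\big)\le\kappa\log\big(\langle y\rangle\langle1/y\rangle\big).$$
By Lemma 1(b), $\log y$ is 1-Lipschitz in $\log\lambda$. Using independent copies,
$$\langle y\rangle\langle1/y\rangle=\langle\cosh\log(y/y')\rangle\le\langle\cosh\log(\lambda/\lambda')\rangle=\langle\lambda\rangle\langle1/\lambda\rangle.$$
Just before the $k$th sale, this product is $\langle G_k/k\rangle\langle k/G_k\rangle$. Apply $\log u\le u-1$ to each factor, and use $E[k/G_k]=k/(k-1)$. ∎

**Proof of Lemma 3.** Condition on $\lambda$ and apply Dynkin's formula to $e^{-t}J_\lambda(x_t)$. Averaging over $\lambda$ gives
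$$\tilde J-J^\pi=E^\pi\int_0^\infty e^{-t}\Big[J_\lambda(x_t)-\lambda\sum_ia_i(p)(p_i-c_{i,\lambda})\Big]dt.$$
The bracket is nonnegative by (2). Its expectation given the history is $\tilde J-\mu\sum_ia_i(p)(p_i-\bar c_i)$, which equals $\mu(L+s\,a(p))$ by (3). The second form holds because $\mu a(p)$ is the intensity of sales. ∎

## B Proofs for Section 4

**Proof of Lemma 4.** (a) At $b=0$, the supremum in $Z$ is a functional of a unit-rate Poisson process. Bernstein's inequality and a union bound over unit intervals show that all its moments are finite. The product inequality follows from Hölder's inequality.

The variable $Z$ is non-increasing in exposure, and $M_r(z_t)$ is the expectation of its current $r$th power given the history. So $M_r(z_t)$ is a supermartingale, dominated by the conditional expectations of the initial $Z^r$. Doob's $L^2$ inequality gives the last claim.

(b) We have $\mu\le M_1$, $1/\mu\le E_z[1/\lambda]\le M_1$, and $\langle Z^r\rangle\le M_1M_{r+1}$. Increasing $n$ by one reweights the posterior by $\lambda/\mu$ and changes $Z$ by at most one.

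(c) We have $|n-\lambda b|\le Zg(\lambda b)$ and $g(u)\le C(1+u)^{3/4}$. It follows that
$$1+n\le CZ^2(1+b),\qquad1+\lambda b\le C(n+Z^4).$$
If either $n$ or $b$ is at most $CX$, then $\log(e+\lambda b)\le C\ell Z$. Hence $|n-\lambda b|\le C\ell Z^3\sqrt{1+b}$. The same holds for the independent copy, so
$$|\log(\lambda/\lambda')|\le(Z+Z')|\lambda-\lambda'|\le\frac{C\ell(Z+Z')^4}{\sqrt{1+b}}.$$
Finally $1/(1+b)\le CZ^2v$. Take expectations and use (b). ∎

**Proof of Lemma 5.** (a) Consider one store with $m\ge1$ units. Write $c=c_\lambda(m)$, $\bar c=\langle c\rangle$ and $y=J_1(m)$. Lemma 1(b) gives $y/Z\le\Phi(c)\le yZ$. By the convexity of $\Phi$ and $1/\Phi$,
$$y/\langle Z\rangle\le\Phi(\bar c)\le y\langle Z\rangle.$$
Also $e^{\kappa\bar s}\le\langle Z\rangle^{2\kappa^2}\lesssim1$. Therefore
$$y\lesssim q(\bar c-u)\lesssim y\qquad(0\le u\le\bar s). \tag{13}$$
Summing over stores gives $Y\lesssim Q\lesssim Y$. If $m=1$, then $y\le C\ell$ by Lemma 1(a).

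Between $c$ and $\bar c$, (1) bounds $\Phi''$ by $Cy(Z+\langle Z\rangle)$. Since $c$ is $\kappa$-Lipschitz in $\log\lambda$, Taylor's theorem and Lemma 4(c) give $h(m,0)\lesssim yv$. By (3) and convexity, $s\sum_iq_i(\bar c_i)\le\sum_ih_i(x_i,0)$. Hence $s\lesssim v$.

(b) We claim that, for $0\le u\le\bar s$,
$$h(m,0)-h(m-1,0)\lesssim v,\qquad \partial_uh(m,u)-\partial_uh(m-1,u)\lesssim1. \tag{14}$$
For $m=1$, this follows from $y\le C\ell$ and the bounds above.

For $m\ge2$, Lemma 1 gives $\gamma+|\dot\gamma|\le C\ell(\lambda+1/\lambda)^2/y$. The second difference in (14) has magnitude
$$q(\bar c-u)-q(\bar c+\langle\gamma\rangle-u)\le\kappa\langle\gamma\rangle q(\bar c-u)\lesssim1.$$

For the first, interpolate by $c^\tau=c+\tau\gamma$, with $\tau\in[0,1]$. Then
$$\frac d{d\tau}\Big[\langle\Phi(c^\tau)\rangle-\Phi(\langle c^\tau\rangle)\Big]=\mathrm{Cov}\big(\Phi'(c^\tau),\gamma\big)+\langle\gamma\rangle\Big[\langle\Phi'(c^\tau)\rangle-\Phi'(\langle c^\tau\rangle)\Big],$$
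where the covariance is under $\langle\cdot\rangle$. The cost $c^\tau$ is at least $c$ and is $\kappa$-Lipschitz in $\log\lambda$. So, for independent copies,
$$|\Phi'(c^\tau_\lambda)-\Phi'(c^\tau_{\lambda'})|\le Cy(Z+Z')\,|\log(\lambda/\lambda')|,$$
$$|\gamma_\lambda-\gamma_{\lambda'}|\le C\ell y^{-1}(Z+Z')^2\,|\log(\lambda/\lambda')|.$$
The factors $y$ cancel, and the covariance is $\lesssim v$ by Lemma 4(c). The last bracket is $\lesssim yv$, by Taylor's theorem and the bound on $\Phi'''$. Since $\langle\gamma\rangle\lesssim1/y$, this proves (14).

By (14) and $s'\lesssim v$,
$$\sum_jh_j(x_j,s')=h_i(x_i,s')-h_i(x_i-1,s')\lesssim v.$$
The function $\sum_jh_j(x_j,\cdot)$ vanishes at $s$, and its slope is $-\sum_jq_j(\bar c_j-\cdot)$. By (13), $Q|s-s'|\lesssim v$.

Let $\hat a_j$ be the rates at inventory $x-e_i$ with the *unchanged* subsidy $s$. Let $\hat Q$ be their sum and $\hat\sigma=\hat a/\hat Q$. Then $\hat a_j=\bar a_j$ for $j\ne i$, and $0\le\bar a_i-\hat a_i\lesssim1$ by (14). Hence $\hat\sigma_j\ge\sigma_j$ for $j\ne i$, and $Q-\hat Q\lesssim1$.

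Finally, $|\log(\bar a'_j/\hat a_j)|\le\kappa|s-s'|$ for each store stocked in $x-e_i$. This gives
$$\|\hat\sigma-\sigma'\|_1\le4\kappa|s-s'|,\qquad|\hat Q-Q'|\le\kappa e^{\kappa\bar s}Q|s-s'|\lesssim v.$$
The remaining claims follow. ∎

## C Proofs for Section 6

**Proof of Lemma 7.** *Local bounds.* Let $V=\langle(\lambda-\langle\lambda\rangle)^2\rangle\le C$. By Lemma 4(c), we may fix $r$ so that $V\le C\ell^rM_rv$.

Each store's known-rate equations form a system of bounded size with a smooth, globally Lipschitz right side. So $c$, $\partial_\lambda c$, $\partial_tc$ and $\partial_t\partial_\lambda c$ are bounded by $C$. At an active store, let $h_i(u)=\langle\Phi_i(c)\rangle-\Phi_i(\langle c\rangle-u\mathbf1)$ for $u\ge0$. Then
$$\partial_th_i=\sum_j\mathrm{Cov}(\partial_j\Phi_i(c),\partial_tc_j)+\big[\langle\nabla\Phi_i(c)\rangle-\nabla\Phi_i(\langle c\rangle-u\mathbf1)\big]\cdot\langle\partial_tc\rangle.$$
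Taylor's theorem gives $|h_i|+|\partial_th_i|\le C(V+u)$. Convexity and Assumption 2 give $h_i(0)\ge0$ and $\partial_uh_i\le-1/C$. From $\sum_ih_i(s)=0$ we conclude that
$$s+|\partial_ts|\le CV,\qquad A/C\le Q\le CA,\qquad|\partial_tQ|\le CA,\qquad\|\partial_t\sigma\|_1\le C.$$

If $A\ge2$ and $x'$ is a neighbor of $x$, the same bounds give $|s-s'|\le CV/A$. Each rate at an unchanged store then moves by at most $C/A$. So $|Q-Q'|\le C$, and $\sum_j\min(\sigma_j,\sigma'_j)\ge1-C/A$, where the sum is over products at unchanged stores.

The coefficients of (12) are twice continuously differentiable in $(t,b)$. Integrating along characteristics, and inducting on the number of sales still possible, shows that $R$ is too. For fixed $N$, these derivatives are bounded uniformly in $n$, because $\lambda$ is bounded.

*Trajectories.* Run joint decay balancing from a relevant state $z$ at time $t$. While $n\le N/6$, at least half the stores are active, so $Q\ge N/C$. Also $H\le CN$. Hence, for $t'\ge t$,
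$$H(z_{t'})\ge H(z)/C,\qquad v(z_{t'})\le\frac{C}{1+N(t'-t)}.$$
Put $\Theta=M_r/H$. Since $M_r(z_t)$ is a supermartingale and $\lambda/\mu\le\kappa^2$,
$$E_z\Theta(z_{t'})\le C\Theta(z),\qquad\Theta^+\le C\Theta, \tag{15}$$
$$E_zV(z_1)\le C\ell^r\Theta(z),\qquad E_z\int_t^1V\,dt'\le\frac{C\ell^{r+1}M_r(z)}{N}\le C\ell^{r+1}\Theta(z). \tag{16}$$

Let $\Psi(t,n,b)$ be the maximum of $D$ and $|\partial_tR|/A$ over relevant $x$, reading $0/0$ as zero. We show that both quantities, at any relevant $z$, are at most
$$C\ell^{r+1}\Theta(z)+C\,E_z\int_t^1(\Psi+\Psi^+)\,dt'. \tag{17}$$

*The time derivative.* Let $u=\partial_tR$, and let $\mathcal G$ be the space-time generator under joint decay balancing. Differentiating (12) in $t$ gives
$$\mathcal Gu=u\,\frac{\partial_tQ}{Q}-\mu Q\Big(\partial_ts+\sum_j\partial_t\sigma_j\,\big[R^+(x^j)-R^+(x)\big]\Big),$$
where we used $\sum_j\partial_t\sigma_j=0$. Thus $|\mathcal Gu|\le CA(V+\Psi+\Psi^+)$. At $t=1$, $|u|=\mu Qs\le CAV$. Since $A$ never increases, Dynkin's formula and (16) bound $|u|/A$ by (17).

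*The effect of one store.* If $A\le1$, the state and its neighbors have at most two active stores. Since $R=E_z\int\mu Qs\,dt'$, (16) then gives $D\le C\ell^{r+1}M_r/N$.

If $A\ge2$, let $\Delta=R(x)-R(x')$ for a neighbor $x'$. Equation (12) gives
$$\partial_t\Delta+Q\partial_b\Delta-\mu Q\Delta=u'\,\frac{Q-Q'}{Q'}-\mu Q\Big[s-s'+\sum_j\sigma_jR^+(x^j)-\sum_j\sigma_j'R^+(x'^{\,j})\Big].$$
The first term on the right is at most $C\Psi$ in magnitude.

In the bracket, pair sales of the same product at unchanged stores, with weights $\min(\sigma_j,\sigma_j')$. The resulting states are neighbors. Pair the remaining mass, at most $C/A$, arbitrarily. Those pairs differ in at most three stores. Changing these stores one at a time passes only through states relevant at $n+1$. So the bracket has magnitude at most
$$\sum_j\sigma_jD^+(x^j)+C(V+\Psi^+)/A.$$
Integrate up to the next sale, using $\Delta=0$ at $t=1$, and maximize over $x'$. Iterate until the season ends or $A\le1$. By (16) and optional stopping for $M_r$, this bounds $D$ by (17).

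*Conclusion.* Let $\zeta(t)=\sup_{n,b}\Psi/\Theta$, which is bounded for fixed $N$. By (15) and (17),
$$\zeta(t)\le C\ell^{r+1}+C\int_t^1\zeta(t')\,dt'.$$
Gronwall's inequality gives $\zeta\le C\ell^{r+1}$, and hence $\Psi\lesssim1/H$. ∎
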